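# Convexity and uniqueness of high breakdown regression functionals at symmetric convex measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study high breakdown functionals of linear regression without assuming a regression model. Suppose that the predictors and the response have a centrally symmetric joint density $f$ on $R^d$ such that $f^{-1/(d+\nu)}$ is convex. If $\nu\ge1$, which allows Cauchy tails, we prove that every M scale with a continuous redescending loss $\rho$ and log-concave $1-\rho$ is a norm of the coefficient vector. The same holds for the least trimmed squares scale. For the bisquare loss, the bound $\nu\ge1$ is sharp if all scale levels are allowed. The least median of squares scale is a norm for every $\nu\ge0$. If in addition $\nu>0$ and $f$ has a unique maximum, these norms are strictly convex and the corresponding regression functionals are unique. If moreover $\nu>1$ and the losses are twice continuously differentiable, S and MM estimates from i.i.d. samples are asymptotically normal, even when the predictors have infinite variance. Symmetry cannot be dropped, but the functionals based on pairwise differences are unique at every log-concave density.

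## 1. Introduction

Let $z=(x',y)'\in R^d$ have distribution $G$. We consider fitting a hyperplane by solving
$$\min_{\beta,\alpha}\ S(y-\beta'x-\alpha), \tag{1.1}$$
where $S$ is a measure of scale. When $S$ is the root mean square, Minkowski's inequality makes (1.1) a convex problem. For this reason least squares estimates a well-defined parameter whether or not a linear model holds.

High breakdown methods use scales that ignore the size of large residuals. Examples are the least median of squares (LMS) and least trimmed squares (LTS) estimates of Rousseeuw [17], the S estimates of Rousseeuw and Yohai [18], and the MM estimates of Yohai [20]. Their objective functions are in general not convex and may have several minimizers.

Fasano, Maronna, Sued and Yohai [10] proved that S and MM functionals are weakly continuous at nondegenerate distributions where the minimizer is unique. They obtained differentiability under a nonsingularity assumption and a moment assumption. They verified uniqueness for unimodal errors independent of $x$, by combining the log-concavity of $1-\rho$ with a theorem of Ibragimov [12].

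That argument requires one hyperplane to be optimal conditionally on each value of $x$. When there is no such hyperplane, we know of no general result guaranteeing that a high breakdown regression estimate has a single target. The analysis of stationary points by Mei, Bai and Montanari [14] assumes a correct model. The uniqueness theorems of Tatsuoka and Tyler [19] concern multivariate location and scatter, and the related concavity theorem of Cordero-Erausquin and Rotem [8] concerns the shape of an ellipsoid.

Here we prove a Minkowski inequality for robust scales. It holds for symmetric distributions among the convex measures of Borell [4, 5], whose tails are controlled by an index $\nu$. The conditional distribution of $y$ given $x$ may be skewed and heteroscedastic, with a nonlinear center. M scales with log-concave $1-\rho$ are norms when $\nu\ge1$, and this can fail for each $\nu<1$. Quantile scales are norms for all $\nu\ge0$. When the density has a unique maximum, we also prove strict convexity (for $\nu>0$) and nonsingularity of the Hessian (for $\nu>1$ and smooth losses). These results verify the uniqueness and nonsingularity assumptions of [10] on a nonparametric class, and its second moment assumption is not needed there.

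The closest earlier results belong to convex geometry.

- For quantile scales, the norm property is the convexity of floating bodies. It was proved for symmetric convex bodies by Meyer and Reisner [15] and by Ball. Bobkov [3] extended it to convex measures under a restriction on the tails that excludes $\nu<1$.
- For M scales, one can apply Busemann's theorem [6], in the forms of [1, 3, 7], to the function $f(z)(1-\rho(u))$ on $R^{d+1}$. This gives the non-strict inequality for log-concave $f$, and for $\nu\ge k+1$ when $(1-\rho)^{1/k}$ is concave on its support. For the bisquare loss this means $\nu\ge4$.
- Berck [2] treated power functions on convex bodies.

To reach the sharp range we prove a two-dimensional version of Ibragimov's theorem. Its proof uses the bisection method of Payne and Weinberger [16] and Lovász and Simonovits [13]; see also Fradelizi and Guédon [11].

Section 2 gives the definitions. Sections 3, 4 and 5 treat convexity, uniqueness and differentiability, in that order. Section 6 gives counterexamples, and the proofs are collected in Section 7.

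## 2. Definitions of scales and functionals

We write $w=1-\rho$ and $\psi=\rho'$. A function is *quasi-concave* if its upper level sets are convex. On the real line we call such a function *unimodal*. Our assumption on the loss is the one used in [10].

**Condition 1.** $\rho$ is even and continuous, with $\rho(0)=0$. For some $m>0$ it is strictly increasing on $[0,m]$ and equal to $1$ on $[m,\infty)$. The function $\log(1-\rho)$ is concave on $(-m,m)$.

Examples are the bisquare function $1-(1-t^2/m^2)_+^3$ and $\min(t^2,1)$. We also consider the *jump function* $\rho(t)=\mathbf 1\{|t|>1\}$, for which we put $m=1$.

For $\delta\in(0,1)$, the *M scale* of a random variable $r$ is
$$S(r)=\inf\{s>0:\mathrm E\rho(r/s)\le\delta\}.$$
For the jump function this is the $(1-\delta)$-quantile of $|r|$. If $r$ has a density, its *trimmed scale* $L(r)\ge0$ is given by
$$L(r)^2=\min\{\mathrm E\,r^2\mathbf 1_A:\mathrm P(A)=1-\delta\}.$$

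The *S functional* is the solution of (1.1), and we call $\sigma(G)$ the minimum value. The jump function with $\delta=1/2$ gives the LMS functional. Replacing $S$ by $L$ gives the LTS functional. Given a second loss $\rho_1$, the *MM functional* minimizes
$$\mathrm E\rho_1\bigl((y-\beta'x-\alpha)/\sigma(G)\bigr).$$
The estimates are the values of these functionals at the empirical distribution $G_n$.

**Definition 1.** For $\nu\ge0$, a distribution on $R^d$ belongs to $\mathcal C_\nu$ if it has a density $f$ such that $f^{-1/(d+\nu)}:R^d\to(0,\infty]$ is convex.

These classes decrease with $\nu$, and $\mathcal C_0$ consists of all convex probability measures with a density. Log-concave distributions belong to every $\mathcal C_\nu$. For any norm and any $q\ge1$, the density proportional to $(1+\|z\|^q)^{-(d+\nu)/q}$, with $\nu>0$, belongs to $\mathcal C_\nu$. In particular, $\mathcal C_1$ contains the multivariate Cauchy distribution.

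**Condition 2.** Either (a) $\rho$ satisfies Condition 1 and $\nu\ge1$, or (b) $\rho$ is the jump function and $\nu\ge0$.

**Condition 3.** $G\in\mathcal C_\nu$, and $z$ and $-z$ have the same distribution.

**Condition 4.** $f(z)<f(0)$ for all $z\neq0$.

By equivariance, nothing is lost by placing the center of symmetry at the origin. Condition 4 corresponds to the unique mode of the error density assumed in [10].

## 3. Convexity of robust scales

Ibragimov's theorem states that the convolution of a unimodal density with a log-concave density is unimodal. The next result replaces translations by shears. It does not require symmetry.

**Theorem 1.** *Assume Condition 2. Let $Q\in\mathcal C_\nu$ be a distribution on $R^2$ concentrated on $\{x\ge0\}$. Then*
$$F_Q(\beta)=\int w(y-\beta x)\,\mathrm dQ$$
*is a unimodal function of $\beta\in R$.*

For $\theta\in R^d$ put $\Phi(\theta)=\mathrm E_G\,w(\theta'z)$.

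**Theorem 2.** *Assume Conditions 2 and 3. Then $\Phi$ is quasi-concave, and $\theta\mapsto S(\theta'z)$ is a norm for every $\delta\in(0,1)$. If $\nu\ge1$, then $\theta\mapsto L(\theta'z)$ is also a norm.*

In particular, the quantiles of order greater than $1/2$ of $\theta'z$ are subadditive in $\theta$ for every symmetric convex measure, however heavy its tails.

A norm is *strictly convex* if its unit sphere contains no segment.

**Theorem 3.** *Assume Conditions 2, 3 and 4, with $\nu>0$.*

*(a) There is no segment on which $\Phi$ equals a constant less than $1$. The norms in Theorem 2 are strictly convex.*

*(b) Assume also that $\nu>1$ and that $\rho$ is twice continuously differentiable. Then for all nonzero $\theta,v\in R^d$,*
$$\mathrm E\,(v'z)\psi(\theta'z)=0\quad\Longrightarrow\quad 0<\mathrm E\,(v'z)^2\psi'(\theta'z)<\infty .$$

## 4. Uniqueness and weak continuity

**Theorem 4.** *Assume Conditions 2, 3 and 4, with $\nu>0$, and let $\delta\in(0,1)$.*

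*(a) Problem (1.1) has exactly one local minimizer, and it is the global minimizer. If $\nu\ge1$, the same holds for the LTS problem.*

*(b) Suppose that $\nu\ge1$ and that $\rho$ and $\rho_1$ satisfy Condition 1. Then the MM functional is also unique. The S functional, the MM functional and $\sigma$ are weakly continuous at $G$.*

In case (b), the estimates are therefore strongly consistent under stationary ergodic sampling.

Croux, Rousseeuw and Hössjer [9] estimate the slopes by minimizing a scale of the pairwise differences of the residuals. An M scale gives their generalized S estimate, and a quantile gives their least quartile difference estimate. For log-concave distributions, these functionals need no further assumption.

**Corollary 1.** *Let $z$ and $z^*$ be independent with the same log-concave density, not necessarily symmetric. Let $\rho$ satisfy Condition 1 or be the jump function. Then $\theta\mapsto S(\theta'(z-z^*))$ is a strictly convex norm. Hence $S(y-y^*-\beta'(x-x^*))$ has a unique minimizer $\beta$.*

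## 5. Differentiability of S and MM functionals

In this section $\rho_0$ is the loss of the scale and $\rho_1$ is the MM loss. Write $\tilde x=(x',1)'$, $\xi=(\beta',\alpha)'$ and $\sigma=\sigma(G)$. Let $\xi_0$ and $\xi_1$ be the S and MM functionals at $G$, and put $T(G)=(\xi_0,\xi_1,\sigma)$. For $i=0,1$ define
$$t_i=\frac{y-\xi_i'\tilde x}{\sigma},\qquad A_i=\mathrm E\,\psi_i'(t_i)\tilde x\tilde x',\qquad e_i=\mathrm E\,t_i\psi_i'(t_i)\tilde x .$$
Let $d_0=\mathrm E\,t_0\psi_0(t_0)$, and let $I=(I_0,I_1,I_\sigma)$, where
$$I_\sigma=\frac{\sigma}{d_0}\bigl(\rho_0(t_0)-\delta\bigr),\qquad I_i=A_i^{-1}\bigl(\sigma\psi_i(t_i)\tilde x-e_iI_\sigma\bigr).$$

**Theorem 5.** *Assume Conditions 3 and 4 with $\nu>1$. Let $\rho_0$ and $\rho_1$ satisfy Condition 1 and be twice continuously differentiable. Let $G_n$ be the empirical distributions of a stationary ergodic sequence with marginal $G$.*

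*(i) $A_0$ and $A_1$ are positive definite, $d_0>0$, $\mathrm E I=0$ and $\mathrm E\|I\|^2<\infty$.*

*(ii) The only solution $(\xi,s)$, with $s>0$, of*
$$\mathrm E\rho_0\Bigl(\frac{y-\xi'\tilde x}{s}\Bigr)=\delta,\qquad \mathrm E\psi_0\Bigl(\frac{y-\xi'\tilde x}{s}\Bigr)\tilde x=0 \tag{5.1}$$
*is $(\xi_0,\sigma)$. Almost surely, every sequence of solutions of (5.1) with $G_n$ in place of $G$ converges to $(\xi_0,\sigma)$.*

*(iii) Almost surely,*
$$T(G_n)-T(G)=\mathrm E_{G_n}I+\mathrm o(\|\mathrm E_{G_n}I\|).$$
*In particular, for i.i.d. observations, $n^{1/2}(T(G_n)-T(G))\to_d N(0,\mathrm E\,II')$.*

The expansion in (iii) is what [10] calls weak differentiability. Part (ii) shows that consistency does not require finding the global minimum of the sample problem.

**Remark 1.** For $1<\nu\le2$ the predictors may have infinite variance. For the multivariate Cauchy distribution, $\psi_i(t_i)x$ itself has infinite variance, so part (i) does not extend to $\nu=1$.

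## 6. Counterexamples

**Theorem 6.** *(a) Let $0<\nu<1$. Let $\rho$ satisfy Condition 1 and $\rho(t)/t^2\to c\in(0,\infty)$ as $t\to0$. Then there exist $\delta\in(0,1)$ and a distribution on $R^2$ satisfying Conditions 3 and 4 for which $S(\theta'z)$ is not a norm and the S functional is not unique.*

*(b) Let $E_1$ and $E_2$ be independent standard exponential variables, and let $(x,y)=(E_1-E_2,E_1+E_2)$. This distribution is log-concave, but its LMS functional is not unique. Neither is its S functional, if $\rho$ satisfies Condition 1 and $\delta$ is close enough to $1$.*

**Remark 2.** The level $\delta$ constructed in (a) is small. We do not determine the least admissible $\nu$ for a prescribed level such as $\delta=1/2$.

Condition 4 cannot simply be omitted either. For the uniform distribution on $[-1,1]^2$, every $|\beta|\le1/2$ is an LMS slope.

## 7. Proofs

### 7.1. Preliminary facts

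**(P1)** We use the following results of Borell [4, 5].

- Membership in $\mathcal C_\nu$ is preserved by surjective affine maps, and by conditioning on a convex set of positive probability.
- If a weak limit of members of $\mathcal C_\nu$ is concentrated on a line, it is a point mass or has a density of class $\mathcal C_\nu$ on that line.
- If a weak limit of uniform distributions on planar convex sets is concentrated on a line, it is a point mass or has a density that is concave on its support.

**(P2)** A density of class $\mathcal C_\nu$ is continuous in the interior of its support and satisfies
$$f(z)\le C(1+\|z\|)^{-d-\nu}. \tag{7.1}$$
Indeed, integrability forces the convex function $f^{-1/(d+\nu)}$ to have bounded lower level sets and a positive infimum. When $d=1$, the density is strictly monotone, within its support, on each side of the set where it is maximal.

**(P3)** Conditions 3 and 4 together are preserved by surjective linear maps $M$. If $M$ is not invertible, the density of $Mz$ at $t$ is proportional to
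$$\int_0^\infty\operatorname{vol}\bigl(\{f>s\}\cap M^{-1}\{t\}\bigr)\,\mathrm ds .$$
By symmetry and the Brunn–Minkowski inequality, the integrand is maximal at $t=0$. For fixed $t\ne0$ and $s$ slightly below $f(0)$, it vanishes at $t$ and is positive at $0$.

**(P4)** Let $r$ be a real variable whose density $g$ satisfies Conditions 3 and 4. We have $w(t)=\int_{u>0}\mathbf 1\{|t|\le u\}\,\mathrm d\rho(u)$. Hence $\alpha\mapsto\mathrm Ew(r-\alpha)$ is even and absolutely continuous, with derivative
$$\int_{u>0}[g(\alpha+u)-g(\alpha-u)]\,\mathrm d\rho(u).$$
For $\alpha>0$ the integrand is nonpositive, and it is negative whenever $g(\alpha-u)>0$. So for $\alpha>0$ the derivative is nonpositive, and it is negative wherever $0<\mathrm Ew(r-\alpha)<1$.

### 7.2. Bisection

A *needle* is a point mass in $R^2$, or a distribution on a line with a density of class $\mathcal C_\nu$.

Let $Q\in\mathcal C_\nu$, with $\nu>0$, have density $f$ and support $K\subset R^2$. Fix a $Q$-integrable function $a$. Call a closed convex set $C\subset K$ with nonempty interior *balanced* if $\int_Ca\,\mathrm dQ=0$. By rotating a line about any interior point of a balanced set, we find a line that cuts the set into two balanced halves.

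Let $\{q_n\}$ be dense in $R^2$, and let $C_0$ be balanced. If $q_n$ is interior to $C_{n-1}$, let $C_n$ be either half of such a cut through $q_n$. Otherwise let $C_n=C_{n-1}$. Put $Q_n=Q(\cdot\mid C_n)$.

**Lemma 1.** *(a) Every weak limit point $N$ of $\{Q_n\}$ is a needle.*

*(b) If all $C_n$ contain a point $z_0\in\operatorname{int}K$, then $\{Q_n\}$ is tight and $z_0$ belongs to the support of $N$.*

*(c) If $N$ has a constant positive density on an open segment contained in $\operatorname{int}K$, then $f$ is constant on that segment.*

**Proof.** (a) No $q_n$ is interior to the convex set $\bigcap C_n$. Hence this set lies in a line. It carries $N$, and (P1) applies.

(b) Use polar coordinates $z_0+r\omega$. Given $\omega$, the $Q_n$-density of $r$ is proportional to $rf(z_0+r\omega)$ on an interval starting at $0$. The function $f$ is bounded below near $z_0$ and satisfies (7.1). So, uniformly in $n$, we have $Q_n(r>t)\le Ct^{-\nu}$ for large $t$ and $Q_n(r\le\varepsilon)\ge c\varepsilon^2$ for small $\varepsilon$.

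(c) Let $B\subset\operatorname{int}K$ be a small disc centered on the segment. Reweighting $Q_n$ by $\mathbf 1_B/f$ gives the uniform distribution on $C_n\cap B$. Along the subsequence defining $N$, these distributions converge to one with density proportional to $1/f$ on a diameter of $B$. By (P1), $1/f$ is concave there. But $1/f=\varphi^{2+\nu}$ with $\varphi$ convex, and $u\mapsto u^{2+\nu}$ is increasing and strictly convex. Thus $\varphi$ is constant on the diameter. ∎

### 7.3. A one-dimensional inequality

Let $\rho$ satisfy Condition 1, and let $v(t)=w(c+bt)$ with $b\ne0$. Put $U=\{v>0\}$ and $t_0=-c/b$. The function $v$ is absolutely continuous. We let $v'$ denote its right derivative on $U$, and set $v'=0$ elsewhere. On $U$, the function $k=v'/v$ is nonincreasing. It is positive to the left of $t_0$ and negative to the right.

In the next lemma, the Stieltjes integrals of $v'$ are assumed to converge absolutely. This is automatic when $\rho$ is continuously differentiable.

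**Lemma 2.** *Let $p$ be a density on $R$ of class $\mathcal C_1$, with $\int vp>0$.*

*(a) If $\int v'p=0$, then $\int v'\,\mathrm dp\ge0$. Equality implies that $p$ is constant on $U$.*

*(b) Suppose that $p$ vanishes on $(-\infty,0)$, and put $H_j(t)=t^jp(t)$ for $t\ge0$ and $H_j(t)=0$ for $t<0$. If $\int v'H_1=0$, then $\int v'\,\mathrm dH_2>0$.*

**Proof.** In both parts, the sign pattern of $v'$ forces $t_0$ to be interior to the support of $p$.

(a) Integration by parts gives $\int v\,\mathrm dp=0$. Let $t^*$ be a mode of $p$. If $t^*\notin U$, then $p$ is monotone on $U$, and so it is constant there. If $t^*\in U$, then
$$\int v'\,\mathrm dp=\int_U\bigl(k-k(t^*)\bigr)v\,\mathrm dp\ge0,$$
because $k-k(t^*)$ and $\mathrm dp$ have the same sign.

We have $k\ne k(t^*)$ on at least one of the two components of $U\setminus\{t_0\}$. In case of equality, $p$ is constant on that component, and by (P2) the constant is its maximum. Choosing $t^*$ in that component shows that $p$ is also constant on the other one. Finally, $p$ is continuous at $t_0$.

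(b) Write $p=\varphi^{-2}$ with $\varphi$ convex. For $1\le j\le2$, the function $H_j^{1/2}=t^{j/2}/\varphi$ is a concave function divided by a convex one, so $H_j$ is unimodal. For $j<2$ the function $t^{j/2}$ is strictly concave, and therefore
$$H_j\text{ is not constant on any interval where }p>0. \tag{7.2}$$
The hypothesis gives $\int v\,\mathrm dH_1=0$. Since $\mathrm dH_2=t^{2-j}\mathrm dH_j+(2-j)H_1\,\mathrm dt$, it also gives
$$D:=\int v'\,\mathrm dH_2=\int t^{2-j}v'\,\mathrm dH_j,\qquad1\le j\le2 . \tag{7.3}$$

*Case 1: $H_1$ is not nonincreasing on $(t_0,\infty)$.* Then $H_1$ has a mode $t^*>t_0$. If $t^*\notin U$, then $H_1$ is monotone on $U$, hence constant there, contrary to (7.2). So $t^*\in U$ and $k(t^*)<0$. Consequently $tk(t)-t^*k(t^*)$ is positive for $0<t<t^*$ and negative for $t>t^*$. By (7.2) and (7.3),
$$D=\int_U\bigl(tk(t)-t^*k(t^*)\bigr)v\,\mathrm dH_1>0 .$$

*Case 2: $H_1$ is nonincreasing on $(t_0,\infty)$, but $H_2$ is not.* Let $j\in[1,2)$ be the largest index for which $H_j$ is nonincreasing there. For $j<j'\le2$, unimodality forces $H_{j'}$ to be nondecreasing on $(0,t_0)$. Letting $j'\downarrow j$ shows the same for $H_j$. Thus $v'$ and $\mathrm dH_j$ have the same sign, and $D>0$ by (7.2) and (7.3).

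*Case 3: $H_2$ is nonincreasing on $(t_0,\infty)$.* The contribution of $[t_0,\infty)$ to $D$ is nonnegative. Since $H_1$ is unimodal and $\int v\,\mathrm dH_1=0$, we have $\int_{(-\infty,s]}v\,\mathrm dH_1\ge0$ for every $s$. For $0<s\le t_0$, integration by parts gives
$$\int_{(-\infty,s]}v\,\mathrm dH_2=s\int_{(-\infty,s]}v\,\mathrm dH_1+\int_0^s(s-t)v'(t)H_1(t)\,\mathrm dt\ \ge0 . \tag{7.4}$$
The inequality is strict for $s$ near $t_0$. The same statements hold with $(-\infty,s)$ in place of $(-\infty,s]$. Now
$$\int_{t<t_0}v'\,\mathrm dH_2=\int_0^\infty\Bigl(\int_{\{t\in U:\ t<t_0,\ k(t)>u\}}v\,\mathrm dH_2\Bigr)\mathrm du .$$
Each inner integral is over an initial interval of $U$, so it is nonnegative by (7.4). It is positive for small $u$. Hence $D>0$. ∎

### 7.4. Proof of Theorem 1

Pointwise limits of unimodal functions are unimodal. This allows three reductions.

- We may assume $\nu>0$, since a density $f$ of class $\mathcal C_0$ is the $L^1$ limit of the normalized densities $f^{1+\varepsilon/2}\in\mathcal C_\varepsilon$.
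- We may assume that $Q$ has compact support, by conditioning on large discs.
- Under Condition 2(a), we may assume that $w$ is smooth. To see this, convolve $w$ with a smooth, even, log-concave kernel of small support, multiply by $e^{-\varepsilon t^2}$, and normalize.

*Step 1: $F_N$ is unimodal for every compactly supported needle $N$ in $\{x\ge0\}$.* This is clear for a point mass and for a needle on $\{x=0\}$. For any other vertical needle it is Ibragimov's theorem.

Otherwise $N$ lies on a line $y=c+b_0x$. Let $p$ be the density of $x$, and put $b=b_0-\beta$. We must show that
$$F(b)=\int w(c+bt)p(t)\,\mathrm dt \tag{7.5}$$
is unimodal. Since $w$ is even, we may assume $c\le0$. Then $F$ is nondecreasing on $(-\infty,0]$.

Under Condition 2(a), the set $\{b>0:F(b)>0\}$ is an interval. On it,
$$F'(b)=b^{-1}\int v'H_1,\qquad F''(b)=-b^{-2}\int v'\,\mathrm dH_2 .$$
By Lemma 2(b), every stationary point in this interval is a strict local maximum. Hence $F$ is unimodal.

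Under Condition 2(b), suppose first that $c\ge-1$. Then the integrand in (7.5) is nonincreasing in $b\ge0$, and we are done. If $c<-1$, then $F(b)=0$ for $b\le0$, while for $b>0$
$$F(b)=N\bigl\{\log(|c|-1)\le\log x+\log b\le\log(|c|+1)\bigr\}. \tag{7.6}$$
The density of $\log x$ is $H_1(e^u)$. It is unimodal because $1/p$ is convex. The mass of a moving interval of fixed length under a unimodal density is unimodal, so $F$ is unimodal.

*Step 2.* Suppose that $F_Q$ is not unimodal. By continuity there are $\beta_0<\beta<\beta_1$ with $F_Q(\beta_0)=F_Q(\beta_1)>F_Q(\beta)$. Choose $\eta>0$ and a bounded continuous $\bar w\ge w$ such that
$$F_Q(\beta_i)\ge\int\bar w(y-\beta x)\,\mathrm dQ+\eta,\qquad i=0,1. \tag{7.7}$$
Bisect with $a=w(y-\beta_0x)-w(y-\beta_1x)$, starting from $C_0=K$. At each cut, the conditional distribution on at least one half satisfies (7.7), and we keep that half.

Since $w$ is upper semicontinuous, a limit needle $N$ also satisfies (7.7). Thus $F_N(\beta_i)\ge F_N(\beta)+\eta$ for $i=0,1$. This contradicts Step 1. ∎

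### 7.5. Proof of Theorem 2

On a line through the origin, $\Phi$ is even and nonincreasing away from $0$. It is strictly decreasing wherever it is less than $1$.

Any other line has the form $\{\theta-\beta v:\beta\in R\}$, with $\theta$ and $v$ linearly independent. By (P1), the pair $(v'z,\theta'z)$ has a symmetric distribution in $\mathcal C_\nu$. Let $Q$ be its conditional distribution given $v'z\ge0$. By symmetry,
$$\Phi(\theta-\beta v)=F_Q(\beta). \tag{7.8}$$
Theorem 1 now shows that $\Phi$ is quasi-concave.

The function $S(\theta'z)$ is even, positively homogeneous, finite, and positive for $\theta\ne0$. Its unit ball is the convex set $\{\Phi\ge1-\delta\}$. Hence it is a norm.

For the trimmed scale we use
$$L(r)^2=\max_{c>0}\bigl\{(1-\delta)c-\mathrm E(c-r^2)_+\bigr\}. \tag{7.9}$$
To see this, note that $\mathrm Er^2\mathbf 1_A\ge c\,\mathrm P(A)-\mathrm E(c-r^2)_+$, with equality for $A=\{r^2\le c\}$. Define $\Phi$ with $w(t)=(1-t^2)_+$. The unit ball of $L(\theta'z)$ is then
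$$\bigcap_{c>0}\bigl\{\theta:\Phi(\theta/\sqrt c)\ge1-\delta-1/c\bigr\},$$
which is convex. ∎

### 7.6. Proof of Theorem 3

We first give an expansion that does not require second moments. Put $\tilde z=(z',1)'$.

**Lemma 3.** *Let $G\in\mathcal C_\nu$ with $\nu>1$. Let $\rho$ satisfy Condition 1 and be twice continuously differentiable, and let $t=\theta'z$ with $\theta\neq0$. Then $\mathrm E\|\tilde z\|^2/(1+t^2)<\infty$. Moreover,*
$$D_\eta=\sup_{0<\|h\|\le\eta}\|h\|^{-2}\Bigl|\rho(t+h'\tilde z)-\rho(t)-(h'\tilde z)\psi(t)-\tfrac12(h'\tilde z)^2\psi'(t)\Bigr|$$
*satisfies $\mathrm ED_\eta\to0$ as $\eta\to0$.*

**Proof.** Let $u$ be the projection of $z$ on $\theta^\perp$. By (7.1), $\|\tilde z\|^2f(z)\le C(1+\|u\|)^{2-d-\nu}$. This bound is integrable over $u\in R^{d-1}$ because $\nu>1$, and the first claim follows.

Taylor's formula gives $D_\eta\le C\|\tilde z\|^2$ and $D_\eta\to0$ pointwise. If $|t|>2m$, the expression in bars is at most $1$, and it vanishes unless $\|h\|\|\tilde z\|\ge|t|/2$. Hence $D_\eta\le C\|\tilde z\|^2/(1+t^2)$, and dominated convergence applies. ∎

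By (7.8) and (P3), both parts of Theorem 3 reduce to a planar vector $(x,y)$ whose density $f$ satisfies Conditions 3 and 4. In part (b), $v$ cannot be parallel to $\theta$, since $\mathrm E\,t\psi(t)>0$. Let $K$ be the support of $f$, and let $Q$ be the conditional distribution given $x\ge0$.

In each case below we assume that the theorem fails and deduce the following statement.

$(*)$ For every small $x_0>0$, some limit needle of $Q$ lies on $\{x=x_0\}$ and has a constant positive density on $|y|<m$.

By Lemma 1(c), $f(x_0,\cdot)$ is then constant on a neighborhood of $0$ that does not depend on $x_0$. Letting $x_0\to0$ contradicts Condition 4.

#### 7.6.1. Proof of part (a)

After a shear, suppose that $F_Q$ equals a constant less than $1$ on $J=[-\varepsilon,\varepsilon]$. Bisect with $a=w(y+\varepsilon x)-w(y-\varepsilon x)$.

For each balanced half, the function $F$ takes the same value at both ends of $J$. By Theorem 1 it is at least that value throughout $J$. A weighted average of the two functions is constant on $J$, so both are constant. This repeats at every cut.

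We may therefore always keep a half containing a prescribed point $z_0=(x_0,y_0)\in\operatorname{int}K$ with $x_0>0$. Lemma 1 gives a needle $N$ whose support contains $z_0$ and for which $F_N$ is constant on $J$. For the jump function we must exclude the finitely many $\beta$ for which $N$ charges a line $y-\beta x=\pm1$.

*The case of Condition 2(a).* Take $x_0>0$ and $y_0\in(0,m)$ small. Then $F_N>0$ on $J$. Also $N$ is not a point mass, because $w$ is strictly monotone near $y_0$.

Suppose that $N$ is not vertical. Then (7.5) is constant on an interval of values $b\ne0$. There $F'(b)=-\Lambda(b)/b$, where
$$\Lambda(b)=\int w(c+bt)\,\mathrm dH_1(t).$$
So $\Lambda$ vanishes on the interval. By Fubini's theorem, $\Lambda'(b)=\int tw'(c+bt)\,\mathrm dH_1(t)$, with absolute convergence, for almost every $b$. For such $b$ we get $\int v'H_1=0$ and, by (7.3), $\int v'\,\mathrm dH_2=0$. This contradicts Lemma 2(b).

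So $N$ is vertical. Let $p$ be the density of $y$ under $N$. The same reasoning, applied to $\int w(t-\beta x_0)\,\mathrm dp(t)$, gives equality in Lemma 2(a) for almost every $\beta\in J$. Letting $\beta\to0$ proves $(*)$.

*The case of Condition 2(b).* Since $F_Q(0)<1$ and $K$ is symmetric, we can take $z_0\in\operatorname{int}K$ with $x_0>0$ and $|y_0|=1$. Then $N$ is neither a point mass nor horizontal, for otherwise $F_N$ would jump at $0$.

Suppose that $N$ lies on $y=c+b_0x$ with $b_0\ne0$. As in (7.5), we may assume $c\le0$.

If $c\ge-1$, all the indicators in (7.5) are monotone in $b$ near $b_0$, in the same direction. Those with $t$ near $x_0$ do change their value. So $F_N$ is not constant.

If $c<-1$, differentiate (7.6). For a fixed $\lambda>1$, we obtain $H_1(t)=H_1(\lambda t)$ almost everywhere on an interval. Either $t$ or $\lambda t$ passes through $x_0$, so the common value is positive on a subinterval. But $H_1$ is unimodal, and it has no interval of constancy inside its support, because $p^{-1/(1+\nu)}$ is convex and $\nu>0$. One side of the equation is thus strictly increasing and the other strictly decreasing. This is impossible.

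So $N$ is vertical. Differentiating $F_N$ gives $p(-1+\beta x_0)=p(1+\beta x_0)>0$ on intervals of $\beta$ arbitrarily close to $0$. By (P2), this is possible only if the common value is the maximum of $p$. Hence $p$ is constant and positive on $(-1,1)$.

In particular $(x_0,-y_0)\in K$, and by symmetry $(-x_0,y_0)\in K$. Therefore $(0,y_0)\in\operatorname{int}K$. We may now repeat the argument with any small $x_0>0$, which proves $(*)$.

*Strict convexity.* The unit sphere of $S(\theta'z)$ is $\{\Phi=1-\delta\}$, so it contains no segment.

Suppose that $L(\theta'z)=1$ on a segment. Take the value $c$ that attains (7.9) at the midpoint. Then $\Phi(\theta/\sqrt c)$ attains its minimum over the segment at the midpoint. By quasi-concavity it is constant on one half of the segment, which we have just excluded. ∎

#### 7.6.2. Proof of part (b)

Put $a=xw'(y)$ and $e=x^2w''(y)$. Both are integrable by Lemma 3, and $\int a\,\mathrm dQ=0$ by symmetry. We must show that $\int e\,\mathrm dQ<0$.

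For a balanced set $C$, Lemma 3 gives
$$\int_Cw(y-\beta x)\,\mathrm dQ=\int_Cw(y)\,\mathrm dQ+\frac{\beta^2}2\int_Ce\,\mathrm dQ+\mathrm o(\beta^2).$$
By Theorem 1, $\int_Ce\,\mathrm dQ\le0$. Suppose that $\int e\,\mathrm dQ=0$. Start from $K\cap\{x\ge0,\ |y|\le m\}$. Then $\int_Ce\,\mathrm dQ=0$ for both halves of every balanced cut.

Take $z_0=(x_0,y_0)$ with small positive coordinates, and make the first cut through $z_0$. It is not horizontal, because $a<0$ when $x>0$ and $y_0<y<m$. So one half is bounded and contains $z_0$. Call it $C_0$, and continue bisecting while keeping $z_0$.

The limit needle $N$ contains $z_0$ in its support and satisfies
$$\int a\,\mathrm dN=\int e\,\mathrm dN=0.$$
The first equation excludes a point mass and a horizontal needle. If $N$ lay on $y=c+bx$ with $b\neq0$, the equations would read $\int v'H_1=\int v'\,\mathrm dH_2=0$, contrary to Lemma 2(b). So $N$ is vertical, and Lemma 2(a) gives $(*)$. ∎

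### 7.7. Proofs of Theorem 4 and Corollary 1

By (P3) and (P4), $S(y-\beta'x-\alpha)$ is strictly increasing in $|\alpha|$ for each $\beta$. By (7.9), so is $L(y-\beta'x-\alpha)$. Every local minimizer therefore has $\alpha=0$. It remains to minimize a strictly convex norm over the hyperplane $\{(-\beta',1)'\}$, which does not contain the origin. This problem has exactly one local minimizer, and it is global. This proves (a).

For the MM functional, (P4) again gives $\alpha=0$. Define $\Phi$ with $\rho_1$. The function $\beta\mapsto\Phi((-\beta',1)'/\sigma(G))$ is continuous, takes values in $(0,1)$ and vanishes at infinity. Its set of maximizers is nonempty, is convex by Theorem 2, and contains no segment by Theorem 3(a). So it is a single point.

For continuity, let $c(G)$ be the supremum of the probabilities that $x$ lies in a hyperplane. We use two results of [10] for linear regression.

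- By its Theorem 3, $\sigma$ and the S functional are weakly continuous at $G$ if the latter is unique, $\sigma(G)>0$ and $\delta<1-c(G)$.
- By its Theorem 2, the MM functional is then weakly continuous if it is unique and its minimal expected loss is less than $1-c(G)$.

Here $c(G)=0$, so (b) follows. ∎

For Corollary 1, the density of $z-z^*$ is $h(t)=\int f(u)f(u+t)\,\mathrm du$. It is even and log-concave. The Cauchy–Schwarz inequality gives $h(t)\le h(0)$. Equality for some $t\ne0$ would make $f$ periodic, which is impossible. So Conditions 3 and 4 hold for every $\nu$, and Theorems 2 and 3 apply. ∎

### 7.8. Proof of Theorem 5

(i) The functions $\psi_i$ and $\psi_i'$ are bounded with compact support, so Lemma 3 gives all the required moments. It also gives the first order conditions $\mathrm E\psi_i(t_i)\tilde x=0$. Clearly $d_0>0$.

The intercepts are zero, so $\mathrm E\psi_i'(t_i)x=0$ by symmetry, and $A_i$ is block diagonal. Its slope block is positive definite by Theorem 3(b). Its last diagonal entry is $-\int\psi_i\,\mathrm dg$, where $g$ is the density of $t_i$. This is positive by (P2) and (P3).

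(ii) Let $(\xi,s)$ solve (5.1). By (P4), the last coordinate of the second equation forces $\alpha=0$. By Lemma 3 and Theorem 3(b), $\beta$ is a strict local maximizer of $b\mapsto\Phi((-b',1)'/s)$. By quasi-concavity it is a global maximizer. No slope then attains a scale smaller than $s$, and so $(\xi,s)=(\xi_0,\sigma)$.

Almost surely, $G_n\to G$ weakly and $\mathrm E_{G_n}\|z\|\to\mathrm E\|z\|<\infty$. Write the standardized residual of a sample solution as $\gamma_n'\tilde z$. If $\|\gamma_n\|\to\infty$ along a subsequence, then $\mathrm E_{G_n}\rho_0(\gamma_n'\tilde z)\to1$ along it, because $G$ charges no hyperplane. So $\{\gamma_n\}$ is bounded.

By uniform integrability, each limit point $\gamma$ satisfies
$$\mathrm E\rho_0(\gamma'\tilde z)=\delta,\qquad\mathrm E\psi_0(\gamma'\tilde z)\tilde x=0.$$
If the coefficient of $y$ in $\gamma$ were zero, we would have $\mathrm E(\gamma'\tilde z)\psi_0(\gamma'\tilde z)=0$. This would force $\mathrm E\rho_0(\gamma'\tilde z)\in\{0,1\}$. So that coefficient is positive, and $\gamma$ corresponds to the unique solution of (5.1).

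(iii) Write $T(G_n)=(\hat\xi_0,\hat\xi_1,\hat\sigma)$, and put
$$\hat\tau=1-\sigma/\hat\sigma,\qquad\hat g_i=(\hat\xi_i-\xi_i)/\hat\sigma,\qquad U_i=\mathrm E_{G_n}\psi_i(t_i)\tilde x,\qquad V=\mathrm E_{G_n}\rho_0(t_0)-\delta .$$
All of these tend to $0$ almost surely, by Theorem 4(b) and the ergodic theorem. The standardized residuals are $(1-\hat\tau)t_i-\hat g_i'\tilde x$. Put
$$M_{n,i}(\tau,g)=\mathrm E_{G_n}\rho_i\bigl((1-\tau)t_i-g'\tilde x\bigr).$$
Apply the ergodic theorem to $\psi_i'(t_i)\tilde z\tilde z'$, and to the variables $D_\eta$ of Lemma 3 for rational $\eta$. Almost surely, along any sequence $(\tau,g)\to0$,
$$M_{n,i}(\tau,g)=M_{n,i}(0,0)-\tau\,\mathrm E_{G_n}t_i\psi_i(t_i)-g'U_i+\tfrac12c_i\tau^2+\tau g'e_i+\tfrac12g'A_ig+\mathrm o(\tau^2+\|g\|^2), \tag{7.10}$$
where $c_i=\mathrm E\,t_i^2\psi_i'(t_i)$.

The vector $\hat g_i$ minimizes $M_{n,i}(\hat\tau,\cdot)$. Comparing it with $g_i^*=A_i^{-1}(U_i-\hat\tau e_i)$ in (7.10) gives
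$$(\hat g_i-g_i^*)'A_i(\hat g_i-g_i^*)\le\mathrm o\bigl(\hat\tau^2+\|\hat g_i\|^2+\|g_i^*\|^2\bigr).$$
Since $A_i$ is positive definite, $\hat g_i=g_i^*+\mathrm o(|\hat\tau|+\|U_i\|)$.

The equation $M_{n,0}(\hat\tau,\hat g_0)=\delta$ and (7.10) give $V=d_0\hat\tau+\mathrm o(|\hat\tau|+\|\hat g_0\|)$. With $\Delta_n=|V|+\|U_0\|+\|U_1\|$, we conclude that
$$\hat\tau=V/d_0+\mathrm o(\Delta_n),\qquad\hat g_i=A_i^{-1}(U_i-e_iV/d_0)+\mathrm o(\Delta_n).$$
Now $T(G_n)-T(G)=\hat\sigma(\hat g_0,\hat g_1,\hat\tau)$, and $\mathrm E_{G_n}I$ is an invertible linear function of $(U_0,U_1,V)$. This proves the expansion. Asymptotic normality follows from (i) and the central limit theorem. ∎

### 7.9. Proof of Theorem 6

(a) For $\varepsilon\ge0$, let $\mu_\varepsilon$ be the measure on $R^2$ with density
$$\bigl[\varepsilon(1+|u|)+(|u|-1)_++|s|\bigr]^{-2-\nu}.$$
For $\varepsilon>0$ it is finite, and its normalization satisfies Conditions 3 and 4. As $\varepsilon\downarrow0$ it increases to $\mu_0$. Put
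$$\Psi_\varepsilon(a,b)=\int\rho(au+bs)\,\mathrm d\mu_\varepsilon .$$
Integrating over $u$ gives, for $b>0$,
$$\Psi_0(0,b)=\int\rho(bs)\Bigl(2|s|^{-2-\nu}+\frac{2}{1+\nu}|s|^{-1-\nu}\Bigr)\mathrm ds=c_1b^{1+\nu}+c_2b^\nu .$$
The constants $c_1$ and $c_2$ are positive, and they are finite because $0<\nu<1$. Put $\ell=c_1+c_2$.

Choose $a_\varepsilon>0$ with $\Psi_\varepsilon(a_\varepsilon,0)=\Psi_\varepsilon(0,1)$. This common value tends to $\ell$. Since $\Psi_0(a,0)=\infty$ for every $a>0$, we have $a_\varepsilon\to0$.

Let $B=\{|u|\le2,\ |s|\le\eta\}$. Then $\mu_0(B^c)<\infty$, so $\int_{B^c}\rho(a_\varepsilon u)\,\mathrm d\mu_\varepsilon\to0$. It follows that
$$c\,a_\varepsilon^2\int_Bu^2\,\mathrm d\mu_\varepsilon\to\ell .$$
Fix $\tau\in(0,1)$. On $B$, we use $\rho(t)\sim ct^2$ together with $\int_Bus\,\mathrm d\mu_\varepsilon=0$. On $B^c$, we use dominated convergence. Letting first $\varepsilon\to0$ and then $\eta\to0$, we obtain
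$$\liminf_{\varepsilon\to0}\Psi_\varepsilon\bigl((1-\tau)a_\varepsilon,\tau\bigr)\ge(1-\tau)^2\ell+\Psi_0(0,\tau)\ge(1-\tau)^2\ell+c_2\tau^\nu .$$
Because $\nu<1$, the right side exceeds $\ell$ for small $\tau$.

Fix such a $\tau$ and a small $\varepsilon$. Normalize $\mu_\varepsilon$, and put $\delta=\Psi_\varepsilon(0,1)/\mu_\varepsilon(R^2)$. The set $\Theta=\{\theta:S(\theta'z)\le1\}$ contains $(a_\varepsilon,0)$ and $(0,1)$, but not the whole segment between them. So $S(\theta'z)$ is not a norm.

The set $\Theta$ is compact and star-shaped, and it contains a neighborhood of $0$. Since it is not convex, some boundary point of its convex hull lies outside it. A supporting line at that point touches $\Theta$ at two or more points. Change coordinates linearly so that this line becomes $\{(-\beta,1)\}$. Each touching point then solves (1.1) with $\alpha=0$.

(b) The distribution is invariant under $x\mapsto-x$. A unique minimizer would therefore have $\beta=0$, and it suffices to show that $\beta=1$ does better. The residual at $\beta=1$ is $2E_2$. The residual at $\beta=0$ has density $te^{-t}$ on $t>0$.

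The variable $2E_2$ gives mass $1/2$ to an interval of length $\log4$. For the density $te^{-t}$, the best interval of that length begins at $(\log4)/3$. Its mass is $\frac34\,4^{-1/3}<\frac12$. This proves the claim for LMS.

Under Condition 1 we have
$$\mathrm Ew\Bigl(\frac{2E_2-ms}s\Bigr)\ge\frac s2e^{-ms}\int w,\qquad\sup_\alpha\mathrm Ew\Bigl(\frac{y-\alpha}s\Bigr)\le\frac se\int w .$$
The first bound exceeds the second for all small $s$. For $\delta$ close to $1$, we can choose such an $s$ with the first expectation equal to $1-\delta$. Then $\beta=1$ attains the scale $s$, while every fit with $\beta=0$ has a larger scale. ∎
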